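# The Order of Independence Needed to Justify a Bayesian Network Answer, with Application to Plan Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

Ngo, Haddawy and Helwig give meaning to a context-sensitive probabilistic knowledge base by assuming that each variable, given its parents, is independent of each *single* nondescendant. This is weaker than the Markov condition of a Bayesian network. We give an exact, polynomial-time graph criterion for the queries on which it still forces the network's answer for all link matrices. More generally, we define the order of a query as the number of nondescendants the assumption must admit at a time. For positive link matrices and bounded in-degree, we determine the order up to constants by a reversible pebble game with guesses. For bounded in-degree, the order can be exponentially smaller than the number of variables that forward propagation must carry, and no larger gap is possible. We apply the results to plan projection and to a cardiac arrest model.

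## 1 Introduction

A system that answers queries by building Bayesian networks is sound only if its answers follow from the knowledge base. Conditional probabilities rarely suffice for this, so the author of the knowledge base must also vouch for some independence assumptions. The fewer variables each assumption mentions, the easier it is to check.

Ngo, Haddawy and Helwig [11] use a very economical assumption. Their Assumption 1 makes the consequent of a rule, given its antecedents, independent of each atom that it does not influence, one atom at a time. They treat this as the usual Markov condition, which is evidently what they intended. As written it is weaker, and the distribution need not be unique, contrary to their Theorem 1.

**Example 1** *A symptom is the OR of three causes, each with probability 1/2 and no parents. The network gives the symptom probability 7/8. The causes are also pairwise independent if they are uniform on the triples of even parity, or on those of odd parity. The symptom then has probability 3/4 or 1.*

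Other queries, such as prediction along a chain, are unaffected. Which answers does the assumption justify? When it fails, how many nondescendants at a time are needed?

We call the required number the *order* $\kappa$ of the query. It is a worst case over all finite value sets and link matrices on the given graph. We write $\kappa^+$ when the matrices must be strictly positive.

We compare these numbers with two graph parameters. The *peeling number* $\rho$ counts the extra variables carried when a joint distribution is propagated through the network in the best sequence. The *guessing number* $\lambda$ is the value of a game in which one may also guess variables and retract steps. For in-degree at most $d$ we prove

$$\lambda\le\kappa^+\le\kappa\le\rho<2^{\lambda+d},\qquad \kappa^+\le(d+1)\lambda+d^2 .$$

If one of the four numbers is at most 1, all four are equal. This settles the question for the assumption of [11]. At higher orders propagation can be very wasteful: there are networks with $N$ nodes and $d=3$ for which $\rho=\Omega(\sqrt N)$ but $\kappa=\Theta(\log N)$.

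Sections 2 and 3 give a running example and notation. Section 4 defines the four numbers. Section 5 proves the bounds on the order, and Section 6 compares guessing with peeling. We then treat plan projection and close with related work.

## 2 The Running Example

The cardiac arrest model of [11] has four variables at each time $t\ge0$: heart rhythm, cerebral blood flow, period of anoxia and cerebral damage. We read its rules as giving the arcs

$$rhy_{t-1}\to rhy_t,\quad rhy_t\to cbf_t,\quad cbf_{t-1},poa_{t-1}\to poa_t,\quad poa_t,cd_{t-1}\to cd_t .$$

Treatments are context information. They select link matrices and are not nodes. In the drowning scenario of [11], the evidence variables are $rhy_0,poa_0,cd_0$ and the query variable is $cd_4$. We will see that this query has order exactly 5.

## 3 The Representation

Fix a context and a time window. We assume, as in [11], that the relevant part of the knowledge base then describes a finite directed acyclic graph. Each node $v$ has a finite value set and a link matrix $\theta_v(x_v\mid x_{pa(v)})$. The *network distribution* is $P_\theta=\prod_v\theta_v$, with expectation $\mathbb E_\theta$.

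The *family* of $v$ is $fa(v)=pa(v)\cup\{v\}$. Ancestors and descendants are always proper. We write $pa(S)$ for the set of all parents of nodes of $S$, and $S+v$ and $S-v$ for adding and deleting a node. A set $S$ is *ancestral* if $pa(S)\subseteq S$.

A *query* consists of a node $q$ and a set $E$ of evidence nodes with $q\notin E$. Put $Q=E+q$. Let $V$ consist of $Q$ and its ancestors; this is the union of the supporting networks of [11]. Let $d$ be the largest in-degree in $V$. For $S\subseteq V$, the *boundary* of $S$ is

$$\partial S=\{u\in S:\ u\in Q\text{ or }u\text{ has a child in }V\setminus S\}.$$

Following a path to $Q$ shows that every node of $S$ lies in $\partial S$ or has a descendant there.

Finally, join two nodes of $V\setminus E$ when both belong to the family of some node of $V$. Let $K$ be the connected component of $q$ in this undirected graph.

## 4 Semantics of Bounded Order

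### 4.1 The Independence Assumptions

**Assumption $I_k$** *For each node $v$ and each set $U$ of at most $k$ nondescendants of $v$ outside $fa(v)$,*
$$P(x_v,x_{pa(v)},x_U)=\theta_v(x_v\mid x_{pa(v)})\,P(x_{pa(v)},x_U).$$

Thus $I_0$ says only that $P$ has the stated conditional probabilities. The distributions satisfying $I_1$ are the induced distributions of [11]. The network distribution satisfies every $I_k$, and for large $k$ it is the only one that does.

**Definition 1** *$I_k$ settles the query for $\theta$ if every $P$ satisfying $I_k$ has $P(y,e)=P_\theta(y\mid e)P(e)$ for all values $y$ of $q$ and all values $e$ of $E$ with $P_\theta(e)>0$. The order $\kappa$ is the least $k$ for which this holds for all finite value sets and link matrices on the graph. The positive order $\kappa^+$ is defined in the same way, using only strictly positive matrices.*

For a real function $F$ of the variables, let $T_vF=\sum_{x_v}\theta_vF$. Call $F$ *$k$-admissible at $v$* if it depends on no descendant of $v$ and on at most $k$ variables outside $fa(v)$. By linearity, $P$ satisfies $I_k$ if and only if

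$$\mathbb E_PF=\mathbb E_P\,T_vF\quad\text{whenever }F\text{ is }k\text{-admissible at }v. \tag{1}$$

### 4.2 Peeling

**Definition 2** *A peeling removes nodes from $V$ one at a time, keeping the remaining set ancestral, until that set is disjoint from $K$. Removing $v$ from $A$ costs $|\partial A\setminus fa(v)|$. The cost of a peeling is the largest cost of a step, and $\rho$ is the least cost of a peeling.*

A peeling starts with boundary $Q$ and repeatedly replaces a boundary node by its parents. It pays for the other nodes in the boundary. The cost of a step can also be written as $|\partial(A-v)|-|pa(v)|$. In Example 1, $\rho=2$.

### 4.3 The Guessing Game

**Definition 3** *A position is a pair $(S,H)$ of disjoint subsets of $V$ with $pa(S)\subseteq S\cup H$. Nodes of $S$ are computed, nodes of $H$ are guessed, and the others are absent. The live set is $\Lambda=\partial S\cup H$.*

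*A move at $v$ inserts an absent node $v$ with no descendant in $S\cup H$ into $S$ or into $H$, provided the result is a position. The reverse of a move is also a move. Its cost is $|\Lambda\setminus fa(v)|$, which is the same before and after the move.*

*A play is a sequence of moves from a position with $\Lambda\subseteq E$ to $(V,\emptyset)$. Its cost is the largest cost of a move, and $\lambda$ is the least cost of a play.*

A guess does not need its parents. It must eventually be withdrawn, however, and this is possible only when all its descendants are absent.

For fixed $k$ and $d$, graph search decides in polynomial time whether $\lambda\le k$. Indeed, only positions with $|\Lambda|\le k+d+1$ occur. Each is determined by $\partial S$ and $H$, since a node outside $\Lambda$ lies in $S$ exactly when it has a child in $S$.

**Lemma 1** *If a position has $\Lambda\subseteq E$, then $S\cap K=\emptyset$.*

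*Proof.* We have $q\notin S$, since otherwise $q$ would be live. Suppose $u\in S\setminus E$ and $u'\notin E$ both lie in $fa(w)$, where $w\in V$. As $u\notin\partial S$, we have $w\in S$. So $u'\in S\cup H$, and $H\subseteq E$ gives $u'\in S$. Hence $S\setminus E$ is a union of components other than $K$. ∎

## 5 Justifying an Answer

**The Correctness of Peeling and Guessing**

**Theorem 1** *For every query, $\kappa\le\rho$ and $\kappa^+\le(d+1)\lambda+d^2$.*

*Proof.* Fix $y$ and $e$ with $P_\theta(e)>0$, and put
$$f=\mathbf 1[x_E=e]\,\big(\mathbf 1[x_q=y]-P_\theta(y\mid e)\big).$$
Then $\mathbb E_\theta f=0$, and we must show that $\mathbb E_Pf=0$. To each position attach the function

$$G_{S,H}=\sum_{x_{V\setminus(S\cup H)}} f\prod_{u\in V\setminus S}\theta_u .$$

A variable of $S$ occurs in the summand only if it lies in $\partial S$. So $G_{S,H}$ depends only on the live variables. Also $G_{V,\emptyset}=f$. For moves that compute or guess $v$ we have, respectively,

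$$G_{S,H}=T_vG_{S+v,H},\qquad G_{S,H}=\sum_{x_v}G_{S,H+v}. \tag{2}$$

*Peeling.* Let $P$ satisfy $I_\rho$. By (1) and (2), $\mathbb E_PG_{A,\emptyset}$ is constant along an optimal peeling. It remains to show that $G_{A,\emptyset}=0$ when $A$ is ancestral and misses $K$.

Let $R$ be the set of nodes of $V$ whose family meets $K$. These families lie in $K\cup E$, and $R\cap A=\emptyset$. With $x_E=e$, put
$$\gamma=\sum_{x_K}f\prod_{u\in R}\theta_u,\qquad \gamma'=\sum_{x_{V\setminus(K\cup E)}}\ \prod_{u\in V\setminus R}\theta_u .$$
Then $\gamma\gamma'=\mathbb E_\theta f=0$. Since $\gamma'$ is also a factor of $P_\theta(e)>0$, we get $\gamma=0$. Summing over $x_K$ first shows that $\gamma$ is a factor of $G_{A,\emptyset}$.

*Guessing.* Let $\theta$ be positive and let $P$ satisfy $I_k$ with $k=(d+1)\lambda+d^2$. Put
$$F_{S,H}=G_{S,H}\Big/\prod_{h\in H}\theta_h .$$
Consider a move at $v$ in an optimal play. Let $F$ belong to the position in which $v$ is absent, and $F'$ to the other one. No guessed node is a child of $v$, so (2) gives $T_vF'=F$. When $v$ is guessed, the new denominator cancels the factor $\theta_v$ in $T_v$.

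The function $F'$ depends only on live nodes and on parents of guessed nodes. None of these is a descendant of $v$. At most $\lambda$ live nodes lie outside $fa(v)$, and they have at most $d\lambda$ parents. The parents of $v$ have at most $d^2$ parents. So $F'$ is $k$-admissible at $v$, and $\mathbb E_PF_{S,H}$ is constant along the play.

At the last position the function is $f$. At the first, $\Lambda\subseteq E$, so $G_{S,H}$ is a constant times $\mathbf 1[x_\Lambda=e_\Lambda]$. Moreover,
$$0=\mathbb E_\theta f=\sum_{x_{S\cup H}}G_{S,H}\prod_{u\in S}\theta_u .$$
By positivity the constant is zero. ∎

**The Completeness of Guessing**

When no cheap play exists, the positions reachable from $(V,\emptyset)$ describe a counterexample.

**Theorem 2** *For every query, $\lambda\le\kappa^+$. Moreover, if $k<\lambda$ and $\delta>0$, there are finite value sets, positive link matrices, a positive $P$ satisfying $I_k$, and a value $e$ such that $P(\cdot\mid e)$ and $P_\theta(\cdot\mid e)$, as distributions of $q$, have total variation distance greater than $1-\delta$.*

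*Proof.* Variables outside $V$ can be made fair coins independent of everything else, so we work in $V$.

*The network.* Give each node of $Q$ one extra outgoing arc, with no head. Every node now has a nonempty set $out(v)$ of outgoing arcs. The value of $v$ consists of a bit $z_v\in\{0,1\}$ and a sign $s_\alpha=\pm1$ for each $\alpha\in out(v)$.

Write $z^Y=\prod_{u\in Y}z_u$. A *monomial* is a product of distinct signs and bits. The monomials form a basis of the real functions of $x_V$.

For $S\subseteq V$, let $\chi_S$ be the product of the signs of the arcs with exactly one end in $S$. Then $\chi_S\chi_{S'}=\chi_{S\triangle S'}$, and $\chi_S$ depends exactly on the variables in $\partial S\cup(pa(S)\setminus S)$. Nonempty sets have nonempty boundary, so distinct sets give distinct $\chi_S$. Define the positive link matrices

$$\theta_v=2^{-1-|out(v)|}\big(1+\tfrac12\chi_{\{v\}}z^{pa(v)}\big).$$

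The density of $P_\theta$ relative to the uniform distribution is $\sum_S2^{-|S|}\chi_Sz^{pa(S)}$. Hence a monomial has nonzero mean under $P_\theta$ exactly when it has the form $\chi_Sz^Y$. To such a monomial assign the position
$$(S,H),\qquad H=(pa(S)\cup Y)\setminus S .$$
The monomial depends on every live variable of this position.

*The perturbation.* Let $k<\lambda$, and let $\mathcal C$ be the set of positions reachable from $(V,\emptyset)$ by moves of cost at most $k$. No position in $\mathcal C$ has $\Lambda\subseteq E$. Define a signed measure $\mu$ by its integrals of monomials:
$$\mu(\phi)=\begin{cases}\mathbb E_\theta\phi&\text{if }\phi=\chi_Sz^Y\text{ and its position lies in }\mathcal C,\\ 0&\text{otherwise.}\end{cases}$$

We claim that $\mu$ satisfies (1). It suffices to treat a monomial $\phi$ that is $k$-admissible at $v$. Summation over $x_v$ gives zero unless $\phi$ contains all or none of the signs of $out(v)$. In every case $T_v\phi=\gamma\phi'$ for a scalar $\gamma$ and a monomial $\phi'$. Also $\mathbb E_\theta\phi=\gamma\,\mathbb E_\theta\phi'$, because $P_\theta$ satisfies (1).

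If $\mathbb E_\theta\phi=0$, then $\mu(\phi)$ and $\gamma\mu(\phi')$ both vanish. Otherwise $\phi=\chi_Sz^Y$, with position $(S,H)$. By admissibility, its live set has at most $k$ nodes outside $fa(v)$ and contains no descendant of $v$. Therefore $S\cup H$ contains no descendant of $v$. There are two cases.

- If $v\notin S$, then $\phi$ contains no sign of $out(v)$. We get $\phi'=\chi_Sz^{Y-v}$, with position $(S,H-v)$.
- If $v\in S$, then $\phi$ contains every sign of $out(v)$. We get $\phi'=\chi_{S-v}z^{(Y-v)\cup pa(v)}$, with position $(S-v,H)$.

The positions of $\phi$ and $\phi'$ are thus equal or joined by a move of cost at most $k$. Both lie in $\mathcal C$ or neither does, which proves the claim.

*The counterexample.* The measure $\mu$ vanishes on every monomial that depends only on $x_E$, including the constant 1. So for small $\eta>0$, the measure $P=P_\theta+\eta\mu$ is a positive probability distribution. It satisfies $I_k$ and agrees with $P_\theta$ on $E$. But $\chi_V$ depends only on $x_Q$, and $\mu(\chi_V)\ne0$. The two posteriors of $q$ therefore differ at some $e$.

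Finally, take $m$ independent copies of the construction, and regard the $m$ copies of each node as one variable. The equations of $I_k$ are preserved under products. Given $(e,\dots,e)$, the two posteriors are $m$-fold powers of distinct distributions. Their distance tends to 1 by the law of large numbers. ∎

**The Completeness of Peeling at Order One**

We first show that backtracking among ancestral sets does not help. The proof adapts the uncrossing argument of Bienstock and Seymour [3].

**Lemma 2** *Let $A_0,\dots,A_m=V$ be ancestral sets with $A_0\cap K=\emptyset$. Suppose each $A_i\setminus A_{i-1}$ is empty, or is a single node $v$ with $|\partial A_{i-1}|\le k+|pa(v)|$. Then $\rho\le k$.*

*Proof.* Put $b(A)=|\partial A|$. This equals $|A|$ minus the number of nodes outside $Q$ that lie in $A$ together with all their children in $V$. The indicator that $A$ contains a fixed set is supermodular, so $b$ is submodular.

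Among sequences of this length satisfying the hypotheses, choose one minimizing $\sum b(A_i)$, and subject to that, $\sum|A_i|$. For each $i\ge1$ we have $b(A_{i-1}\cup A_i)\ge b(A_i)$. Otherwise, replacing $A_i$ by the union would preserve the hypotheses and lower the first sum.

Submodularity now gives $b(A_{i-1}\cap A_i)\le b(A_{i-1})$. So replacing $A_{i-1}$ by the intersection preserves the hypotheses and does not raise the first sum. Minimality of the second sum forces $A_{i-1}\subseteq A_i$. Read backwards and without repetitions, the sequence gives a peeling of cost at most $k$. ∎

**Theorem 3** *For $k\in\{0,1\}$, the conditions $\lambda\le k$, $\kappa^+\le k$, $\kappa\le k$ and $\rho\le k$ are equivalent. They are decidable in time polynomial in the size of the graph. In particular, the assumption of [11] settles a query for all value sets and link matrices if and only if there is a peeling of cost at most 1.*

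*Proof.* By Theorems 1 and 2, the equivalence follows if $\lambda\le k$ implies $\rho\le k$. Take a play of cost at most $k$. Define the *core* of a position to be the largest ancestral subset of $S$. The first core misses $K$ by Lemma 1, and the last is $V$.

The core grows only when a move from $(S,H)$ computes a node $v$ whose ancestors all lie in $S$. It then gains $v$ alone. We claim that $S$ is ancestral at such a move.

If not, there is a node $h\in pa(S)\setminus S$. It is guessed, and it has a descendant $u\in\partial S$. Since $h$ is neither $v$ nor an ancestor of $v$, neither $h$ nor $u$ lies in $fa(v)$. The move would then cost at least 2.

So $S$ is the core, and $|\partial S|\le k+|pa(v)|$. Lemma 2 applies to the sequence of cores.

For the algorithm, search the ancestral sets reachable from $V$ by removals of cost at most $k$. Each is determined by its boundary. After a removal of $v$, the boundary is $pa(v)$ together with at most one other node. So only $O(|V|^2)$ sets are reachable. ∎

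## 6 The Power of Guessing

Theorem 3 might suggest that $\rho$ always gives the order. It sometimes does, even when the order is large.

**Example 2** *Direct a complete binary tree of height $r$ towards its root $q$, and let $E=\emptyset$. Depth-first peeling costs $r$. In any play, consider the last move at a leaf. Just afterwards all leaves are computed, and the $r$ descendants of this leaf are absent. Each of the $r$ other subtrees attached to those descendants contains a live node. So $\lambda=\kappa=\rho=r$.*

In general guessing can help, and we now determine by how much.

**Theorem 4** *For every query, $\rho<2^{\lambda+d}$. Hence, on a class of queries of bounded in-degree, if one of $\lambda,\kappa^+,\kappa,\rho$ is bounded, all four are.*

*Proof.* Let $(S_t,H_t)$ be an optimal play, and put $B_t=\bigcap_{s\ge t}S_s$. A parent of a node of $B_t$ cannot move after time $t$, and it ends up computed. So $B_t$ is ancestral. The sets $B_t$ increase to $V$ by at most one node per step, and $B_0$ misses $K$. They therefore give a peeling. The node removed in a step belongs to the boundary and is not charged, so it suffices to show $|\partial B|\le2^{\lambda+d}$ for each nonempty $B=B_t$.

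Add a node $*$ as a child of every node of $Q$. For each node of $\partial B\cup(V\setminus B)$, choose a child outside $B$. The paths that follow these choices from $\partial B$ form a tree with root $*$ and leaf set $\partial B$.

Walk from $*$ to a leaf, always entering the branch with the most leaves. Let $*=w_0,\dots,w_j$ be the nonleaf nodes visited, and let $w_i$ have $n_i$ branches. Then
$$|\partial B|\le\prod_i n_i\le2^{D-1},\qquad D=1+\sum_i(n_i-1).$$
Deleting $w_0,\dots,w_j$ leaves $D$ disjoint subtrees. We show that $D\le\lambda+d+1$.

If $j=0$, then $D\le|Q|$. The final position has live set $Q$, so the last move gives $|Q|\le\lambda+d+1$.

If $j>0$, then $w_j\in V\setminus B$. So $w_j$ is computed by a move from some position $(S_s,H_s)$ with $s\ge t$. The set $S_s$ contains every leaf of the tree and none of $w_0,\dots,w_j$. Each of the $D$ subtrees therefore meets $\partial S_s$, and $|\partial S_s|\le\lambda+d$. ∎

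The exponential gap occurs, and it does not depend on positivity.

**Theorem 5** *For $n=2^r-1$ with $r\ge2$, there is a query without evidence, on $2n^2+2n$ nodes of in-degree at most 3, with $\rho\ge n-2$ and $\kappa,\kappa^+=\Theta(\log n)$.*

*Proof.* Number the vertices of a complete binary tree $1,\dots,n$ in preorder, with the root at the top. We call them *indices*, and speak of their fathers and sons.

The network has a directed path $c_1\to\dots\to c_n$. For each index $i$ it has an output node $o_i$ and a *block*. The block consists of two paths $a_{i,1}\to\dots\to a_{i,n}$ and $b_{i,1}\to\dots\to b_{i,n}$, with arcs $a_{i,j}\to b_{i,j}$. Write $h_i=a_{i,n}$. The remaining arcs are:

- $c_i\to b_{i,n}\to o_i$ for every $i$;
- $h_i\to b_{j,1}$ and $o_j\to o_i$ for every son $j$ of $i$;
- $c_n\to b_{1,1}$.

Take $q=o_1$. Then $V=K$ is the whole network.

*Peeling is expensive.* Consider the set $A$ from which $c_n$ is removed. It does not contain $b_{1,1}$. If it contains no $h_i$, then it contains no $b_{i,n}$, so every $c_i$ lies in $\partial A$. Otherwise choose $i$ nearest the root with $h_i\in A$. Then $b_{i,1}\notin A$, so every $a_{i,j}$ lies in $\partial A$. In both cases the removal costs at least $n-2$.

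*A cheap play.* To *sweep* block $i$ is to compute $a_{i,1},b_{i,1},a_{i,2},b_{i,2},\dots$ in this order. Index $i$ is *on* if its block and output are computed. It is *off* if $h_i$ is guessed, while its output and the rest of its block are absent.

From the empty position, compute $c_1$ and guess $h_1$. Traverse the other indices depth first. On entering $i$, compute $c_i$ and sweep block $i$. On leaving $i$, compute $o_i$. These moves are legal, because $h_1$ is the only nonabsent node with an absent parent, and no ancestor of $h_1$ is inserted. The live nodes are among $c_1$, the latest $c_i$, and two block nodes and two sons' outputs for each index on the current tree path. There are $O(r)$ of them. Afterwards index 1 is off and all others are on.

The procedure FLIP($i$) switches $i$ between on and off. It requires that all indices below $i$ be on and all outputs above $i$ be absent. If $i$ has a father $p$, it also requires that $h_p$ be computed or guessed.

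1. If $i$ is on, withdraw $o_i$.
2. Flip each son of $i$, turning it off.
3. If $i$ was on, undo its sweep and guess $h_i$. If it was off, withdraw $h_i$ and sweep the block.
4. Flip each son of $i$, turning it on.
5. If $i$ was off, compute $o_i$.

The requirements hold at each recursive call. The descendants of block $i$ outside the block are the $b$-paths and outputs of its sons, together with $o_i$ and the outputs above it. All are absent in step 3, so that step is legal. The call FLIP(1) completes the play.

At any moment, only indices on the recursion stack and their sons can fail to be on. There are $O(r)$ such indices. Every live node other than $q$ is guessed, or is a computed parent of an uncomputed node. Each of these indices $i$ accounts for at most six such nodes: two in its block, $c_i$, the outside parent of $b_{i,1}$, and two sons' outputs. Thus $|\Lambda|=O(r)$ throughout.

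*Arbitrary link matrices.* Let $\pi_i$ be the marginal of $h_i$ under $P_\theta$. With $f$ and $G$ as in Theorem 1, put
$$F_{S,H}=G_{S,H}\Big/\prod_{h_i\in H}\pi_i(x_{h_i}),$$
with value zero where the denominator vanishes. This function depends only on $\Lambda$. Let $P$ satisfy $I_k$, where $k=O(r)$ bounds every live set of the play. By (1) and (2), a move that computes a node preserves $\mathbb E_PF_{S,H}$, and so does its reverse.

Consider a move between $(S,H)$ and $(S,H+h_i)$. In the former position, block $i$ and all its descendants are absent. So we may apply (1) to $F_{S,H+h_i}$ successively at $a_{i,n},\dots,a_{i,1}$. Each step involves only the live set of $(S,H)$ and one family on the path. The resulting function is
$$\sum_{x_{h_i}}\pi_i(x_{h_i})F_{S,H+h_i}=F_{S,H}.$$
This equality follows from (2). Values with $\pi_i(x_{h_i})=0$ contribute nothing to (2), because the summand of $G_{S,H+h_i}$ contains every link matrix of the path $a_i$.

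Hence $\mathbb E_Pf=F_{\emptyset,\emptyset}=\mathbb E_\theta f=0$, and $\kappa=O(r)$. Finally, Theorems 2 and 4 give $\kappa^+\ge\lambda>\log_2(n-2)-3$. ∎

## 7 Application

For temporal models with few variables per time point, the order is governed by the amount of evidence.

**Proposition 1** *Suppose every variable is timed, there are at most $w$ variables per time point, and every parent lies at the same or the preceding time. Then, for every horizon,*
$$|E|-2w+1\le\kappa^+\le\kappa\le|E|+2w .$$

*Proof.* Families have at most $2w$ nodes, so the last move of any play costs at least $|Q|-2w$. For the upper bound, peel later times first. When a node at time $t$ is removed, every boundary node lies in $Q$ or at time $t$ or $t-1$. The removed node is not charged. ∎

This gives a new reason for the proposal in [11] to treat actions as context. If evidence is confined to the initial state, order $3w$ justifies projection for plans of every length. If the action at each step is instead an observed node, the order grows linearly with the length of the plan.

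In the running example, the query $rhy_\tau$ with evidence $rhy_0$ has a peeling of cost at most 1. The assumption of [11] therefore justifies its answer.

Now take the drowning query $cd_\tau$ with $\tau\ge4$ and evidence $rhy_0,poa_0,cd_0$. Remove $cd_\tau,poa_\tau,cbf_{\tau-1}$. Then, for $t=\tau-1,\dots,1$, remove $cd_t,rhy_t,poa_t,cbf_{t-1}$. Each step pays for at most two nodes besides the three evidence nodes, so $\rho\le5$.

Conversely, in any play consider the last move at one of $cbf_{\tau-1}$, $poa_{\tau-1}$ and $cd_{\tau-2}$. Just after it, these three nodes and all their ancestors are computed. The three evidence nodes are then live and outside the family of the moved node. So are two more nodes:

| Moved node | Further live nodes outside its family |
|---|---|
| $cbf_{\tau-1}$ | $poa_{\tau-1}$, and one of $cd_{\tau-2},cd_{\tau-1}$ |
| $poa_{\tau-1}$ | $cbf_{\tau-1}$ and $cd_{\tau-2}$ |
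| $cd_{\tau-2}$ | $poa_{\tau-1}$, and one of $cbf_{\tau-1},poa_\tau$ |

Thus $\lambda\ge5$, and the order is exactly 5. This is a statement about the graph. The particular numbers used in [11] may need less.

## 8 Related Work

The local Markov condition on whole sets of nondescendants determines the network distribution [9]. Pairwise conditions are known to be weaker. Example 1 uses Bernstein's classical parity construction, and Feller [7] gives non-Markov processes that satisfy the Chapman–Kolmogorov equations. Sadeghi and Lauritzen [13] and Sadeghi and Wermuth [14] recover global Markov properties from pairwise ones under the composition and intersection axioms. We assume neither axiom, and ask which individual answers survive.

The closest earlier work we know is the Bayesian logic of Andersen and Hooker [1]. They add a network's independence constraints to probabilistic logic and show that a query can often be answered using only some of them. The bound $\kappa\le\rho$ is an elementary sufficiency result in that spirit. To our knowledge, the converse at order one, the characterization by a game, and the exponential gap are new.

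Without evidence, $\rho$ is within $d+1$ of the number of registers needed to evaluate the graph without recomputation, studied by Sethi [15]. Bodlaender, Donselaar and Kwisthout [4] use the closely related topological vertex separation number to study the complexity of inference. Theorems 4 and 5 show that, for bounded in-degree, such a width decides whether a bounded order suffices, but can overstate that order exponentially.

Our game combines the guesses of black-white pebbling [5] with the reversibility of Bennett's game [2]. It adds the rule that a node cannot move while any descendant is present. De Rezende, Meir, Nordström and Robere [6] identify reversible pebbling with the Nullstellensatz degree of pebbling formulas, an analogous link between a game and linear derivations. The signs in Theorem 2 follow Tseitin's parity construction [12], and the denominators in Theorem 1 are inverse probability weights [8]. In ordinary pebbling, guesses give at most a quadratic saving [10].

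We have not found an exact formula for orders above one. Nor do we know whether, for bounded in-degree, $\kappa$ is polynomially bounded in $\lambda$ when link matrices may contain zeros.
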